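# The price of group robustness: an exact tradeoff between model size and group-wise error in the overparameterized regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting lets an overparameterized linear classifier trade accuracy on a majority group for accuracy on a minority group. We show that this tradeoff is the one-neuron case of a law that binds every learning algorithm, and that the resource being traded is *model size*. In a Gaussian mixture of dimension $d$ and signal strength $R$, a group with $n_g$ examples has cost $c_g=d/(R^2n_g)+1/R$. We determine, with the exact leading constant, which group-wise errors are attainable by networks with $m$ first-layer neurons and arbitrary depth, activations and precision. If the total cost $L$ is large and each group is learnable on its own, the optimal worst-group error is
$$\tfrac12\,Q\Big(\sqrt{m/L}-\sqrt{2\log L}\Big)+o(1),$$
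where $Q$ is the Gaussian tail function. It is at chance below width $2L\log L$ and vanishes above it, even when a single neuron could classify every group almost perfectly. The same formula holds for arbitrary models described by $md/2$ nats. For general hypothesis classes, VC dimension $dL$ is necessary and sufficient up to logarithmic factors.

## 1 Introduction

Overparameterized models often predict well on average and badly on groups that are rare in the training data [17]. A standard remedy is to give rare examples larger weights or margins [2, 19]. Lai and Muthukumar [14] analyzed this remedy in a two-group Gaussian mixture with a spurious feature. When the core and spurious features are equally strong, they obtain error exponents of order $\alpha_\pm R^2n_\pm/d$, where the weights determine $\alpha_\pm$ and
$$\alpha_++\alpha_-=1. \tag{1}$$
What one group gains, the other loses. They asked whether this tradeoff is information-theoretically necessary, or whether a different inductive bias could improve it.

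Behind this is a broader question: what is the scarce resource that groups compete for, and how much of it is needed to serve them all? Expressive power cannot be the answer here, because the core feature is linear and works for every group.

**Our contributions:** We show that the right side of (1) is the size of the model, and we find the price of serving a group.

- Theorem 1 is a budget constraint for all learners, with any number of groups of any sizes. Proposition 1 shows that it is exact as the size grows. The optimal model is a network of importance-weighted linear estimators.
- The price has a fixed part. Lifting groups slightly above chance costs, to first order, as much as making their errors vanish. An optimal small model therefore abandons the rarest groups (Corollary 1), and the worst-group error has a sharp threshold with an explicit limiting curve (Theorem 2).
- No other architecture avoids the requirement (Theorem 3). Worst-group generalization can thus *require* polynomially more parameters than both the sample size and the size of the ideal classifier.
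- For arbitrarily correlated group means, a semidefinite program determines the required width, up to logarithmic losses (Proposition 2).

**Organization of paper:** Section 1.1 discusses earlier work. Section 2 states the results, Section 3 proves Theorem 1, and Section 4 concludes. The appendices contain the remaining proofs.

### 1.1 Related work

Sagawa et al. [17] showed that overparameterization can harm the worst-group error of max-margin classifiers. The papers [2, 14, 19] analyze particular reweighted linear estimators. Our lower bounds cover all learners. That small models do badly on rare parts of the data has been observed for compressed networks [11] and for language models [12].

The closest lower bounds concern memorization. Brown et al. [3] showed that learning from one example per cluster requires a large model, although a small accurate model exists. Feldman, Kornowski and Lyu [8] used strong data processing inequalities to show that a Gaussian cluster with $n_g$ examples and $R\asymp\sqrt d$ costs $\Omega(d/n_g)$ bits. They matched this up to logarithmic factors and summed such costs over clusters. The order of our cost $c_g$ for description length is therefore due to them. The paper [13] finds the leading memory cost of near-Bayes multiclass prediction in a Gaussian population with singleton classes.

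Information bounds do not directly constrain width or VC dimension, since weights may have unlimited precision. Adding single-group bounds also cannot give our threshold: the factor $\log L$ disappears if the test point's group is revealed (Appendix B). In [3] a logarithm arises because the predictor must name the cluster. Here the label is one bit, and the logarithm is of the total cost rather than the number of groups.

| | Learners | Measure of size | Precision |
|---|---|---|---|
| Lai and Muthukumar [14] | cost-sensitive ridge | one neuron | exponents up to constants |
| Feldman et al. [8] | all | mutual information | up to logarithms |
| **This paper** | all | width, description length | exact constant and limiting curve |
| **This paper** | all | VC dimension | up to logarithms |

*Table 1: The closest earlier results.*

Several tools are borrowed. Concentration followed by a union bound over models is the scheme of Bubeck and Sellke [4], who studied Lipschitz interpolation of noisy labels. Lemma 1 is familiar from randomized smoothing [5]. The exponent in Lemma 3 is the classical one for orthogonal signals [9]. Lemma 4 uses a greedy selection in the style of Dvoretzky and Rogers [6].

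### 1.2 Notation

We write $z$ for a standard Gaussian vector, $e_j$ for a basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural, and $c,C>0$ are universal constants. Limits are taken as $d\to\infty$, and all other parameters may depend on $d$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the means, the training data and the learner's coins. We put
$$\eta=1/\log d,\qquad b_k=\sqrt{2\log k}.$$

## 2 Our characterization of the attainable group-wise errors

**Data distribution.** There are $K$ groups. An example from group $g$ has a uniform label $y\in\{\pm1\}$ and features
$$x=y\mu_g+z\in\mathbb R^d .$$
The unknown means are drawn independently from $N(0,\frac RdI_d)$, so they are nearly orthogonal with squared norm about $R$. Lower bounds under this prior are also worst-case lower bounds.

The *core feature* is $\mu_c=K^{-1}\sum_g\mu_g$. The *spurious features* $\mu_g-\mu_c$ sum to zero and are nearly orthogonal to it. Under Assumption 1 below, $\operatorname{sign}\langle\mu_c,x\rangle$ has error $Q((1+o(1))\sqrt{R/K})$ on every group. The case $K=2$ is the random-mean version of the setting in which [14] exhibits its tradeoff.

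**Training dataset.** The learner receives $n_g\ge1$ independent examples from group $g$, with their labels and groups, and $n=\sum_gn_g$. The group of a test point is not revealed. Define the *cost* of a group and the *load* of a set $S$ of groups by
$$c_g=\frac{d}{R^2n_g}+\frac1R,\qquad L(S)=\sum_{g\in S}c_g,\qquad L=\sum_{g=1}^Kc_g .$$

**Assumptions on data.** The following is assumed throughout.

**Assumption 1.** $R\ge1$ and $d\ge KR\log^7d$.

For comparison, [14] assumes $d\ge CRn$ and $d\ge Cn^2\log n$.

**Estimators.** A classifier is a measurable $f:\mathbb R^d\to[0,1]$, giving the probability of predicting $+1$. For an integer $1\le m\le K$, a learner has *size $m$* if it satisfies either of the following.

- **(W) Width $m$.** It outputs $f(x)=F(Wx)$ with $W\in\mathbb R^{m\times d}$. The matrix $W$ and the function $F$ may depend on the data in any way.
- **(B) Description length $md/2$ nats.** It outputs a member of a fixed list of at most $e^{md/2}$ arbitrary classifiers.

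Neither condition restricts the training time or memory.

**Generalization error.** Let $\mathcal R_g$ be the test error of the output on group $g$, given the means and the training data. Let $\mathcal R_{\rm wst}=\max_g\mathcal R_g$. We call $\gamma_g=Q^{-1}(\mathcal R_g)$ the *margin* of group $g$. Chance level is $\gamma_g=0$, and a large margin corresponds to error exponent $\gamma_g^2/2$.

### 2.1 Error analysis results

Define the *price* of a margin $\gamma\ge0$ by
$$\kappa_m(\gamma)=\begin{cases}(b_m+\gamma)^2,&\gamma\le b_m,\\ 2(b_m^2+\gamma^2),&\gamma\ge b_m.\end{cases}$$

**Theorem 1.** Every learner of size $m$ satisfies the following w.h.p.

(a) $\displaystyle\sum_gc_g(\gamma_g-\eta)_+^2\le(1+3\eta)m$.

(b) If $m\to\infty$, then for every fixed $\delta>0$,
$$\sum_{g:\ \gamma_g\ge\delta}c_g\,\kappa_m\big(\min\{\gamma_g,\log m\}\big)\le(1+o(1))\,m .$$

Part (b) is sharp for both notions of size, provided that each group's share of the budget is small.

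**Proposition 1.** Let $m\to\infty$ and fix $\varepsilon\in(0,1)$. Suppose a set $S$ and target margins $\gamma_g^*\in[0,\log m]$ satisfy
$$\sum_{g\in S}c_g\kappa_m(\gamma_g^*)\le(1-\varepsilon)m,\qquad \max_{g\in S}c_g\kappa_m(\gamma_g^*)\to0 .$$
For each of (W) and (B), some learner of size $m$ has $\gamma_g\ge\gamma_g^*+\varepsilon b_m/4$ for all $g\in S$, w.h.p.

For $K=2$ and $m=1$, part (a) is the constraint (1), with $\alpha_g=c_g\gamma_g^2$ up to lower-order terms. So under this isotropic prior, no linear estimator escapes the tradeoff of [14], whatever its inductive bias. A larger model has a larger budget, but also pays the fixed price $\kappa_m(0)=2\log m$ per unit of load served.

The width-$m$ learner in Proposition 1 runs in polynomial time. It divides the groups into blocks and computes an importance-weighted mean of each block, which is the large-ridge limit of the estimator in [14]. It orthonormalizes these neurons and predicts with the one that responds most strongly.

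For the worst group we can also describe the transition itself.

**Theorem 2.** Suppose $L\to\infty$ and $\max_gc_g\le1/\log^2L$. Put
$$\mathcal R^*(m)=\tfrac12\,Q\Big(\sqrt{m/L}-\sqrt{2\log L}\Big).$$
Every learner of size $m$ has $\mathcal R_{\rm wst}\ge\mathcal R^*(m)-o(1)$ w.h.p. For each of (W) and (B), some learner of size $m$ has $\mathcal R_{\rm wst}\le\mathcal R^*(m)+o(1)$ w.h.p.

The condition on $c_g$ says that each group alone could be learned with margin about $\log L$ or more. The threshold is $2L\log L$ neurons, or $dL\log L$ nats.

Suppose, for instance, that the groups have equal sizes and $R\gg K$, so that the core feature is almost perfect. If $m\to\infty$ and $m\le K/\log K$, the worst-group error falls from $1/2$ to $0$ at
$$n=(2+o(1))\,\frac{K^2d}{R^2}\cdot\frac{\log m}{m}.$$
Doubling the width halves the data needed, although one neuron can represent the solution.

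Below the threshold, average accuracy is governed by a knapsack problem.

**Corollary 1.** Suppose $m\to\infty$ and $\max_gc_g\log m\to0$. For a test distribution $q$ over groups, let
$$V(s)=\max\{q(S):L(S)\le sm/(2\log m)\}.$$
Fix $\varepsilon\in(0,1)$. Every learner of size $m$ has $\sum_gq_g\mathcal R_g\ge\frac12(1-V(1+\varepsilon))-o(1)$ w.h.p. For each of (W) and (B), some learner has $\sum_gq_g\mathcal R_g\le\frac12(1-V(1-\varepsilon))+o(1)$ w.h.p.

In distribution, $q_g=n_g/n$. The best set $S$ then consists of the largest groups, and the others are left at chance.

The next result covers any hypothesis class.

**Theorem 3.** Suppose the learner's output lies in a fixed class of deterministic classifiers of VC dimension at most $p$, where $p\ge d$. For every fixed $\delta\in(0,\frac12)$, w.h.p.,
$$L\big(\{g:\mathcal R_g\le\tfrac12-\delta\}\big)\le C_\delta\,\frac pd\,\log(2+R).$$

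Conversely, in the setting of Theorem 2, the list in (B) gives a sufficient class of VC dimension $O(dL\log L)$.

As an example, take $R=d^{1/2}$, $K\sim d^{1/3}$ and $n_g\sim d^{1/10}$. Then $n\sim d^{13/30}$, and the core feature has error $e^{-\Omega(d^{1/6})}$. Yet worst-group error $0.49$ requires VC dimension $\Omega(d^{37/30}/\log d)$. ReLU networks with $P$ weights and depth $D$ have VC dimension $O(PD\log P)$ [1]. At polylogarithmic depth they therefore need $d^{37/30-o(1)}$ weights.

Finally, we allow correlated means, which includes core and spurious features of unequal strength. Let the columns of the $K\times d$ matrix of means be independent $N(0,G/d)$, where $G\succeq0$ has diagonal entries at most $R$. Put $N=\operatorname{diag}(n_g)$, and let $a_g^\top$ be the rows of $G(G+dN^{-1})^{-1/2}$. For $t>0$ define
$$\Lambda(t)=\min\big\{\operatorname{tr}P:\ 0\preceq P\preceq I,\ \ (a_g+a_{g'})^\top P(a_g+a_{g'})\ge4t^2\ \text{ for all }g,g'\big\},$$
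with $\Lambda(t)=\infty$ if the program is infeasible.

**Proposition 2.** In this model, if $m<\Lambda(t)$, every learner of width $m$ has $\mathcal R_{\rm wst}\ge Q((1+\eta)t+\eta)$ w.h.p. If $m\ge\Lambda(t)+C\log(2K)$, some learner of width $m$ has $\mathcal R_{\rm wst}\le K\,Q(t/5-\eta)$ w.h.p.

## 3 Proof of Theorem 1

The proof has four steps. After some preparation, we replace the means by *effective means*, whose total energy is bounded by the size of the model. We then find many nearly orthogonal effective means and compare the classifier with the best decoder of orthogonal signals. Lemmas 2–4 are proved in Appendix A.

**Step 1.** Let $\bar x_g$ be the average of $y_ix_i$ over group $g$, and put $u_g=\bar x_g/\sqrt{R/d+1/n_g}$. The matrix $U\in\mathbb R^{K\times d}$ with rows $u_g$ has independent standard Gaussian entries, so $\|U\|\le(1+\eta)\sqrt d$ w.h.p. Gaussian conditioning gives
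$$\mu_g=v_g+r_g,\qquad v_g=\frac{u_g}{\sqrt{dc_g}},\qquad r_g\sim N(0,\sigma_g^2I),\qquad \sigma_g^2=\frac Rd-\frac1{dc_g}. \tag{2}$$
The residuals $r_g$ are independent of the training data and the learner's coins.

Call $\varphi:\mathbb R^d\to[0,1]$ a *loss* if it is measurable and $\varphi(x)+\varphi(-x)=1$. Put
$$\gamma_\varphi(h)=Q^{-1}\big(\mathbb E\varphi(h+z)\big).$$
A classifier $f$ defines the loss $\varphi_f(x)=\frac12(1-f(x)+f(-x))$, and its margin on group $g$ is $\gamma_{\varphi_f}(\mu_g)$. The Neyman–Pearson lemma for two Gaussian shifts has the following form.

**Lemma 1.** Let $\varphi$ be a measurable $[0,1]$-valued function that is not almost everywhere $0$ or almost everywhere $1$. Then $h\mapsto Q^{-1}(\mathbb E\varphi(h+\sigma z))$ is $1/\sigma$-Lipschitz. In particular, if $\varphi$ is a loss, $\gamma_\varphi$ is odd and $1$-Lipschitz.

**Step 2.** Both notions of size lead to the same geometric constraint.

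**Lemma 2.** For every learner of size $m$, w.h.p. there are a loss $\varphi$ and vectors $h_1,\dots,h_K\in\mathbb R^d$ such that

1. $\sum_gc_g\|h_g\|^2\le(1+3\eta)m$;
2. $\sum_gc_gh_gh_g^\top\preceq10I$;
3. $\gamma_g\le\|h_g\|+\eta$ for all $g$;
4. $\gamma_g\le\gamma_\varphi(h_g)+2\eta$ whenever $\|h_g\|\le2\log d$.

For (B), the restriction $m\le K$ is not needed.

Properties 1 and 3 prove part (a). Part (b) uses the fact that a single loss $\varphi$ serves all groups in property 4.

**Step 3.** Suppose we observe $\zeta=yte_J+z\in\mathbb R^k$, where $J\in\{1,\dots,k\}$ and $y\in\{\pm1\}$ are uniform. Let $\psi(k,t)$ be the Bayes error for $y$. Let $\bar\psi(k,t)$ be the error of the *winner-take-all rule*, which returns the sign of the coordinate of largest magnitude. Define
$$\omega_k(t)=\begin{cases}(t-b_k)_+,&t\le2b_k,\\ \sqrt{t^2/2-b_k^2},&t\ge2b_k.\end{cases}$$
The function $\sqrt{\kappa_m}$ is increasing and $\sqrt2$-Lipschitz, and
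$$\sqrt{\kappa_m(\omega_m(t))}=\max\{t,b_m\},\qquad|\omega_k(t)-\omega_m(t)|\le|b_k-b_m|. \tag{3}$$

**Lemma 3.** The error $\bar\psi$ is nondecreasing in $k$ and nonincreasing in $t\ge0$. Moreover:

(i) For $k\ge2$, $\ c(1+t)^{-2}e^{-\omega_k(t)^2/2}\le\psi(k,t)\le\bar\psi(k,t)\le2e^{-\omega_k(t)^2/2}$.

(ii) As $k\to\infty$, both $\psi$ and $\bar\psi$ equal $\frac12Q(t-b_k)+o(1)$, uniformly in $t\ge0$.

Any set of groups with enough load contains a copy of this problem.

**Lemma 4.** Let $\varphi$ be a loss, let $t,\beta>0$, and let the $h_g$ satisfy property 2. If $\|h_g\|\le t$ for all $g\in S$ and $L(S)\ge10k/\beta^2$, then some $g\in S$ has
$$\gamma_\varphi(h_g)\le Q^{-1}(\psi(k,t))+\beta .$$

**Step 4.** Let $m\to\infty$, $\beta=1/\log m\ge\eta$ and $k=\lfloor m\beta^8\rfloor$. Then $b_k=b_m+o(1)$. For each positive multiple $t\le2\log m$ of $\beta$, consider the set
$$\{g:\ \|h_g\|\le t,\ \ \gamma_\varphi(h_g)>Q^{-1}(\psi(k,t))+\beta\}.$$
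By Lemma 4 its load is less than $10m\beta^6$. There are at most $2/\beta^2$ such sets, so their union $E$ satisfies
$$L(E)\le20m\beta^4. \tag{4}$$

Take $g\notin E$ with $\|h_g\|\le2\log m-\beta$, and a grid point $t_g\in[\|h_g\|,\|h_g\|+\beta]$. Property 4 gives
$$\gamma_g\le Q^{-1}(\psi(k,t_g))+3\beta . \tag{5}$$
If $\gamma_g\ge\delta$, then $\psi(k,t_g)\le Q(\delta/2)<\frac12$, so $t_g\ge b_m-C_\delta$ by Lemma 3(ii). Lemma 3(i) and the bound $Q(s)\le e^{-s^2/2}$ now give
$$\gamma_g\le\omega_k(t_g)+C\sqrt{\log(2+t_g)}=\omega_m(t_g)+o(t_g).$$
By (3), $\sqrt{\kappa_m(\gamma_g)}\le\max\{t_g,b_m\}+o(t_g)=(1+o(1))\|h_g\|$, uniformly in $g$.

Two kinds of groups remain. Those with $\|h_g\|>2\log m-\beta$ satisfy $\kappa_m(\log m)\le3\log^2m\le\|h_g\|^2$. Those in $E$ contribute at most $3L(E)\log^2m=o(m)$ to the sum in part (b). Summing over groups and using property 1 proves part (b). ∎

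## 4 Conclusion

In this model, groups compete for model size. Serving a group with $n_g$ examples takes about $2d\log m/(R^2n_g)$ neurons, so the rarest groups are the most expensive. For a fixed size the resulting tradeoff binds every learner, and importance-weighted neurons attain it.

Our exact constants require growing size and independent isotropic means. The results for VC dimension and correlated means have logarithmic gaps. Our learners also use the group labels of the training data, and the one for (B) takes exponential time. It remains open whether gradient descent on a standard architecture can reach the threshold $2L\log L$.

## A Proofs of the main lemmas (Lemmas 2, 3 and 4)

We use three standard facts [15, 18].

- **(G1)** If $F$ is $\lambda$-Lipschitz, then $\Pr(F(z)>\mathbb EF(z)+s)\le e^{-s^2/(2\lambda^2)}$.
- **(G2)** If $\Pr(z\in\mathcal G)\ge\frac12$, then $\Pr(\operatorname{dist}(z,\mathcal G)\ge s)\le e^{-s^2/2}$.
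- **(G3)** Let a $k\times d$ matrix, $k\le d$, have independent rows that are standard Gaussian, or uniform on the sphere of radius $\sqrt d$. Then w.h.p. its singular values are $\sqrt d+O(\sqrt{k+\log d})$.

### A.1 Proof of Lemma 2

**Case (W).** Let $\Pi$ project onto the row space of $W$. Take $\varphi=\varphi_f$ and $h_g=\Pi v_g$. Then
$$\sum_gc_gh_gh_g^\top=\Pi U^\top U\Pi/d\preceq(1+\eta)^2\,\Pi,$$
which gives properties 1 and 2. The projection $\Pi$ is independent of $r_g$, and $mR/d\le\eta^7$. By (G1), w.h.p. $\|\Pi r_g\|\le\eta$ for all $g$. Since $\gamma_g=\gamma_\varphi(\Pi\mu_g)$, Lemma 1 gives properties 3 and 4.

**Case (B).** We show that the true means are small shifts of vectors that behave as if they were independent of the classifier.

*Typical vectors.* Fix $f$ in the list, and let $\xi\sim N(0,\frac RdI)$. Define
$$\ell(x,\xi)=Q^{-1}\Big(\mathbb E_z\,\varphi_f\big(\xi+\sqrt{1-\eta}\,x+\sqrt\eta\,z\big)\Big),\qquad \bar\ell(x)=\mathbb E_\xi\,\ell(x,\xi),\qquad\varphi=Q\circ\bar\ell .$$
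Since $\ell(-x,-\xi)=-\ell(x,\xi)$, the function $\bar\ell$ is odd and $\varphi$ is a loss.

Put $B_\xi=\{x:\ell(x,\xi)>\bar\ell(x)+\eta\}$ and $\varepsilon_0=\exp(-\frac14\log^4d)$. By Lemma 1, $\ell$ is $\eta^{-1/2}$-Lipschitz in $\xi$. So for each fixed $x$, (G1) gives
$$\Pr_\xi(x\in B_\xi)\le e^{-\eta^3d/(2R)}\le\varepsilon_0^2 .$$
Call $\xi$ *typical* for $f$ if $\Pr_z(z\in B_\xi)\le\varepsilon_0$ and $\gamma_{\varphi_f}(\xi)\le\eta$. The first condition fails with probability at most $\varepsilon_0$, by Fubini's theorem and Markov's inequality. So does the second, by (G1), because $\gamma_{\varphi_f}$ is odd and $1$-Lipschitz.

*Shifts of typical vectors.* Let $\xi$ be typical. For every $h$, Lemma 1 gives
$$\gamma_{\varphi_f}\big(\xi+\sqrt{1-\eta}\,h\big)\le\|h\|+\eta. \tag{6}$$
Now let $\|h\|\le2\log d$, where $h$ may depend on $\xi$. By Cauchy–Schwarz,
$$\Pr_z(h+z\in B_\xi)\le\sqrt{\varepsilon_0}\,e^{\|h\|^2/2}\le e^{-\log^3d}.$$
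The error of $f$ at the mean $\xi+\sqrt{1-\eta}\,h$ is therefore
$$\mathbb E_zQ(\ell(h+z,\xi))\ge\mathbb E_zQ(\bar\ell(h+z)+\eta)-e^{-\log^3d}\ge Q(\gamma_\varphi(h)+\eta)-e^{-\log^3d}.$$
The last step applies Lemma 1 in $\mathbb R^{1+d}$ to the indicator of $\{(x_0,x):x_0>\bar\ell(x)\}$, at the means $(0,h)$ and $(-\eta,h)$. Since $|\gamma_\varphi(h)|\le2\log d$, the right side is at least $Q(\gamma_\varphi(h)+2\eta)$ for large $d$. Thus
$$\gamma_{\varphi_f}\big(\xi+\sqrt{1-\eta}\,h\big)\le\gamma_\varphi(h)+2\eta. \tag{7}$$

*Choosing the shifts.* Let $\mathcal G_f$ be the set of $U'\in\mathbb R^{K\times d}$, with rows $u'_g$, such that $\|U'\|\le2\sqrt d$ and
$$\Pr_r\Big(\text{some }\xi_g:=u'_g/\sqrt{dc_g}+r_g\text{ is not typical for }f\Big)\le8K\varepsilon_0 .$$
If $U'$ is standard Gaussian and independent of $r$, each $\xi_g$ has law $N(0,\frac RdI)$ by (2). Markov's inequality shows that $\mathcal G_f$ has Gaussian measure at least $\frac34-o(1)$. By (G2) and a union bound,
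$$\operatorname{dist}(U,\mathcal G_f)^2<(1+\eta)md\quad\text{for all }f\text{ in the list},$$
in Frobenius norm, except with probability $e^{-\eta md/2}$.

For the learner's output $f$, choose $U'$ within this distance from a fixed countable dense subset of $\mathcal G_f$. The pair $(f,U')$ is independent of $r$, so w.h.p. all $\xi_g$ are typical. Put
$$h_g=\frac{u_g-u'_g}{\sqrt{(1-\eta)dc_g}},\qquad\text{so that}\qquad\mu_g=\xi_g+\sqrt{1-\eta}\,h_g .$$
Properties 3 and 4 are (6) and (7). Finally,
$$\sum_gc_gh_gh_g^\top=\frac{(U-U')^\top(U-U')}{(1-\eta)d}$$
has trace at most $(1+\eta)m/(1-\eta)$ and norm at most $(3+\eta)^2/(1-\eta)$. This gives properties 1 and 2. ∎

### A.2 Proof of Lemma 3

By symmetry take $y=1$ and $J=1$. Let $M=\max_{j\ge2}|z_j|$, with $M=0$ if $k=1$. Put $\pi=\Pr(M>t+z_1)=\mathbb EQ(t-M)$. If another coordinate wins, its sign is uniform. Hence
$$\bar\psi(k,t)=\tfrac12\,\mathbb E\,[Q(t-M)+Q(t+M)]\le\pi .$$
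The integrand is nondecreasing in $M$ and nonincreasing in $t$, which proves the monotonicity. Since $M-b_k\to0$ in probability, (ii) holds for $\bar\psi$.

For $s\ge0$ and $\rho\in[0,1]$ we have $\Pr(M>s)\le\min\{1,ke^{-s^2/2}\}\le e^{-\rho(s^2-b_k^2)/2}$. Integrating over $z_1$,
$$\pi\le Q(t)+\exp\Big(\frac{\rho b_k^2}2-\frac{\rho t^2}{2(1+\rho)}\Big).$$
The choice $\rho=\min\{1,(t/b_k-1)_+\}$ gives the upper bound in (i).

For the lower bounds we may assume $t>0$. The Bayes rule is the sign of $\sum_j\sinh(t\zeta_j)$. Condition on $z_1$ and on all $|z_j|$, and let $N$ count the $j\ge2$ with $|z_j|>t+z_1$. The sum $T=\sum_{j\ge2}\sinh(tz_j)$ has independent uniform signs.

If $t+z_1\le0$, the conditional error is at least $\frac12$. Otherwise $N$ terms of $T$ exceed $s_0=\sinh(t(t+z_1))$ in magnitude. The Erdős–Littlewood–Offord inequality [7] then states that
$$\Pr(|T|\le s_0)\le\lambda_N:=2^{-N}\binom N{\lfloor N/2\rfloor}.$$
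By symmetry of $T$, in both cases the conditional error is at least $\frac12(1-\lambda_N)$.

For fixed $\varepsilon>0$, the number of $j$ with $|z_j|>b_k-\varepsilon$ tends to infinity in probability. Since $\lambda_N\to0$, we get $\psi\ge\frac12Q(t-b_k+\varepsilon)-o(1)$. This completes (ii).

Since $\lambda_N\le\frac12$ for $N\ge1$, we also have $\psi\ge\pi/4$. Take $s=\min\{t,\max\{b_k,t/2\}\}$. The bound $Q(u)\ge ce^{-u^2/2}/(1+u)$ for $u\ge0$ gives
$$\pi\ge Q(t-s)\Pr(M>s)\ge\frac{c}{(1+t)^2}\exp\Big(-\frac{(t-s)^2+(s^2-b_k^2)_+}{2}\Big).$$
The numerator in the exponent equals $\omega_k(t)^2$. ∎

### A.3 Proof of Lemma 4

Let $\gamma=\min_{g\in S}\gamma_\varphi(h_g)$. We construct orthogonal vectors $o_1,\dots,o_k$, possibly zero, with $\|o_i\|\le t$ and $\gamma_\varphi(o_i)\ge\gamma-\beta$.

Let $\Pi$ project onto the span of those already constructed. By property 2,
$$\sum_{g\in S}c_g\|\Pi h_g\|^2\le10k\le\beta^2L(S).$$
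So some $g\in S$ has $\|\Pi h_g\|\le\beta$. By Lemma 1, $h_g-\Pi h_g$ can serve as the next vector.

The matrix $D$ with columns $o_i/t$ has norm at most $1$. Given $\zeta=yte_J+z$, form $x=D\zeta+(I-DD^\top)^{1/2}z'$ with fresh Gaussian noise $z'$. Then $x\sim N(yo_J,I)$. Predicting $-1$ with probability $\varphi(x)$ has error $\mathbb EQ(\gamma_\varphi(o_J))$. Hence $\psi(k,t)\le Q(\gamma-\beta)$. ∎

## B Proof of Proposition 1

**Lemma 5.** Let $m\to\infty$ and $\theta\in[1/\log m,1/4]$. Suppose amplitudes $t_g\ge1$, $g\in S$, satisfy $\sum_{g\in S}c_gt_g^2\le m$ and $c_gt_g^2\le\theta$. Put $\bar k=\lceil m\log m\rceil+1$. For each of (W) and (B), some learner of size $m$, using only the data from $S$, satisfies w.h.p.
$$\gamma_g\ge Q^{-1}\big(\bar\psi(\bar k,(1-3\theta)t_g)\big)-\eta\qquad\text{for all }g\in S.$$

*Proof.* **Blocks.** Divide $S$ greedily into blocks $S_1,\dots,S_k$ with shares $A_j=\sum_{g\in S_j}c_gt_g^2$. For (W), close a block when its share reaches $1$, so $k\le m$ and $A_j\le1+\theta$. For (B), close it when its share reaches $\theta$, so $k\le\bar k$ and $A_j\le2\theta$. In both cases $k\le K$. The vectors
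$$s_j=A_j^{-1/2}\sum_{g\in S_j}t_g\sqrt{c_g}\,u_g\ \propto\ \sum_{g\in S_j}t_g\bar x_g$$
are independent standard Gaussians. An example from group $g$ thus receives importance weight $t_g/n_g$. By (2), for $g\in S_j$,
$$\mu_g=\frac{t_g}{\sqrt{dA_j}}\,s_j+r'_g, \tag{8}$$
where $r'_g$ is an isotropic Gaussian of variance at most $R/d$, independent of $s_j$.

**Neurons.** For (W), put $w_j=s_j/\|s_j\|$. For (B), draw a codebook of $\lfloor e^{A_jd/2}\rfloor$ independent uniform unit vectors for each block, and let $w_j$ be the one most correlated with $s_j$. There are at most $e^{md/2}$ possible outputs. By averaging, the codebooks can be fixed at the end.

A coordinate of a uniform unit vector has density at least $\frac12(1-x^2)^{(d-3)/2}$. Multiplying by $x$ and integrating shows that it exceeds $\rho\in(0,1)$ with probability at least $(1-\rho^2)^{d/2}/(2d)$. Take $1-\rho^2=\exp(-A_j+6\log d/d)$, and note that $A_j\ge1/R\ge\log^7d/d$. In case (B) we obtain, except with probability $e^{-d^2/4}$,
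$$\langle w_j,s_j\rangle/\|s_j\|\ge\rho\ge\sqrt{A_j(1-\theta-\eta^2)}.$$
Also, w.h.p., $\|s_j\|\ge(1-\eta^2)\sqrt d$ and $|\langle w_j,r'_g\rangle|\le\eta^2$ for all $j$ and $g\in S_j$. Since $\eta\le\theta$, (8) gives in both cases
$$\tau_g:=\langle w_j,\mu_g\rangle\ge(1-3\theta)t_g .$$

**Prediction.** The $w_j$ are independent and uniform on the sphere, and $w_i$ is independent of $\mu_g$ when $g\notin S_i$. So w.h.p. all such inner products $\langle w_i,\mu_g\rangle$ are $O(\sqrt{R\log d/d})$, and $\|\mu_g\|\le2\sqrt R$. Let $\tilde W$ have rows $w_j$, and put $W=(\tilde W\tilde W^\top)^{-1/2}\tilde W$. By (G3), for $g\in S_j$,
$$\|W\mu_g-\tau_ge_j\|\le C\sqrt{KR\log d/d}\le\eta .$$
Apply the winner-take-all rule to $Wx\sim N(yW\mu_g,I_k)$. Lemma 1 and the monotonicity of $\bar\psi$ finish the proof. ∎

If the test group were revealed, we could read its own neuron and obtain margin $\tau_g$. Size $(1+o(1))Lt^2$ would then give any fixed margin $t\ge1$ to all groups in Theorem 2, with no logarithm.

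*Proof of Proposition 1.* Apply Lemma 5 with $t_g^2=\kappa_m(\gamma_g^*)/(1-\varepsilon)$ and $\theta=\max\{1/\log m,\max_{g\in S}c_gt_g^2\}\to0$. For large $d$,
$$(1-3\theta)t_g\ge\sqrt{\kappa_m(\gamma_g^*)}+0.45\,\varepsilon b_m .$$
We have $b_{\bar k}=b_m+o(1)$, and $\sqrt{\kappa_m}$ is $\sqrt2$-Lipschitz. So (3) gives
$$\omega:=\omega_{\bar k}((1-3\theta)t_g)\ge\gamma_g^*+0.3\,\varepsilon b_m\to\infty .$$
By Lemma 3(i), $\bar\psi\le2e^{-\omega^2/2}\le Q(\omega-1)$. Hence $\gamma_g\ge\omega-2\ge\gamma_g^*+\varepsilon b_m/4$. ∎

## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We have $\mathcal R^*(\lceil L\rceil)\to\frac12$ and $\mathcal R^*(\lfloor4L\log L\rfloor)\to0$. The classes of learners are nested in $m$, and a constant classifier has error $\frac12$. It therefore suffices to treat $L\le m\le4L\log L$. Put $t=\sqrt{m/L}\le2\sqrt{\log L}$. Then $b_m$, $b_k$ and $b_{\bar k}$ all equal $\sqrt{2\log L}+o(1)$, with $k$ as in Step 4.

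For the lower bound, use the notation of Step 4. By property 1 and Markov's inequality, the groups with $\|h_g\|^2\le(1+\beta)(1+3\eta)t^2$ have load at least $\beta L/2\ge m\beta^2/8$. By (4), one of them lies outside $E$. It has $t_g\le t+o(1)$, so (5) and Lemma 3(ii) give
$$\mathcal R_g\ge\psi(k,t_g)-3\beta\ge\mathcal R^*(m)-o(1).$$

For the upper bound, apply Lemma 5 to all groups with $t_g=t$ and $\theta=4/\log L$. Since $\theta t\to0$, Lemma 3(ii) gives $\mathcal R_{\rm wst}\le\mathcal R^*(m)+o(1)$. ∎

*Proof of Corollary 1.* Since $\kappa_m\ge2\log m$, Theorem 1(b) shows that $\{g:\gamma_g\ge\delta\}$ has load at most $(1+\varepsilon)m/(2\log m)$ w.h.p. The average error is then at least $Q(\delta)(1-V(1+\varepsilon))$, and $\delta>0$ is arbitrary.

Conversely, apply Proposition 1 with zero targets to a set $S$ attaining $V(1-\varepsilon)$. The errors on $S$ vanish. For $g\notin S$, the mean $\mu_g$ is independent of the classifier. Lemma 1 and (G1) then give $|\gamma_g|\le\eta$ for all such $g$ w.h.p. ∎

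## D Proof of Theorem 3

We approximate the output at a sequence of scales and bound the load affected at each scale.

Let $P_0=N(0,(1+R/d)I)$ and $P_g=N(v_g,(1+\sigma_g^2)I)$. By (2), $P_g$ is the law of $yx$ for a test point from group $g$, given the training data. For any one learner with output $f$, (G1) applied to $r_g$ shows that w.h.p.
$$\Big|\mathcal R_g(f)-\int\varphi_f\,dP_g\Big|\le\eta\quad\text{for all }g. \tag{9}$$

After rescaling, $P_g$ is the Ornstein–Uhlenbeck kernel $T_\rho$ started at $u_g$, with $\rho^2\le1/(dc_g)$. Nelson's inequality [16] states that $\|T_\rho F\|_q\le\|F\|_2$ for $2\le q\le1+\rho^{-2}$. Taking $q=dc_g$, every fixed set $D$ satisfies
$$\mathbb E\,P_g(D)^{dc_g}\le P_0(D)^{dc_g/2}. \tag{10}$$

Put $\varepsilon_j=\exp(-2^j)$. By Haussler's theorem [10], the class has an $\varepsilon_j$-cover in $P_0$-disagreement of size at most $\exp(Cp2^j)$. Let $f_j$ be an element of this cover nearest to the output $f$. Write $D(f,f')$ for the set of $x$ such that $f$ and $f'$ differ at $x$ or at $-x$. Then
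$$|\varphi_f-\varphi_{f'}|\le\mathbf 1_{D(f,f')},\qquad P_0(D(f_j,f_{j+1}))\le4\varepsilon_j .$$

**Intermediate scales.** Fix $D$ with $P_0(D)\le4\varepsilon_j$, and let $H_j(D)=\{g:P_g(D)>2\varepsilon_j^{1/4}\}$. By (10), $g\in H_j(D)$ with probability at most $\exp(-2^jdc_g/4)$, independently over $g$. Since $dc_g\ge K\log^7d$,
$$\mathbb E\exp\big(2^jd\,L(H_j(D))/8\big)\le\prod_g\big(1+e^{-2^jdc_g/8}\big)\le2 .$$
There are at most $\exp(Cp2^j)$ possibilities for $D(f_j,f_{j+1})$. Markov's inequality and a union bound show that w.h.p., for all $j\ge0$,
$$L\big(H_j(D(f_j,f_{j+1}))\big)\le Cp/d .$$
Choose $j_0=j_0(\delta)$ with $\sum_{j\ge j_0}2\varepsilon_j^{1/4}\le\delta/8$.

**Finest scale.** W.h.p., $\mathrm{KL}(P_g\|P_0)\le\frac12\|v_g\|^2+\frac12d\rho^4\le3R$ for all $g$. By data processing, every set $D$ then satisfies
$$P_g(D)\le\frac{3R+\log2}{\log(1/P_0(D))}.$$
Let $j_1\ge j_0$ be minimal with $2^{j_1}\ge CR/\delta$. Then $P_g(D(f,f_{j_1}))\le\delta/8$ for all $g$.

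**Coarsest scale.** Discard the sets $H_j(D(f_j,f_{j+1}))$ for $j_0\le j<j_1$. Their total load is at most $C_\delta(p/d)\log(2+R)$. By (9), applied to $f$ and to $f_{j_0}$, every remaining group with $\mathcal R_g(f)\le\frac12-\delta$ has $\mathcal R_g(f_{j_0})\le\frac12-\frac\delta2$.

The learner that outputs $f_{j_0}$ satisfies (B) with $m=\lceil C_\delta p/d\rceil$. By properties 1 and 3 of Lemma 2, these groups have load at most $C_\delta p/d$. ∎

## E Proof of Proposition 2

Let $\bar X$ have rows $\bar x_g$, and put $U=\sqrt d\,(G+dN^{-1})^{-1/2}\bar X$. Again $U$ is standard Gaussian. Conditioning gives $\mu_g=U^\top a_g/\sqrt d+r_g$, where $\|a_g\|^2\le R$ and $r_g$ is an isotropic Gaussian of variance at most $R/d$, independent of the data.

**Lower bound.** Let $\Pi$ project onto the row space of $W$. W.h.p. the matrix $P=U\Pi U^\top/((1+\eta)^2d)$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le m<\Lambda(t)$. It must therefore violate the constraint for some pair $g,g'$. As in Appendix A.1, $\|\Pi r_g\|\le\eta$ for all $g$ w.h.p. By Lemma 1,
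$$\gamma_g+\gamma_{g'}=\gamma_{\varphi_f}(\Pi\mu_g)-\gamma_{\varphi_f}(-\Pi\mu_{g'})\le\|\Pi(\mu_g+\mu_{g'})\|\le2(1+\eta)t+2\eta .$$
One of these two groups has the claimed error.

**Upper bound.** Let $P$ attain $\Lambda(t)$, and put $B=P^{1/2}\Omega/\sqrt m$ with $\Omega\in\mathbb R^{K\times m}$ standard Gaussian. Chevet's inequality [18] gives $\mathbb E\|B\|\le\sqrt{\operatorname{tr}P/m}+1\le2$. So $\|B\|\le3$ except with probability $e^{-m/2}$, by (G1). For a fixed vector $v$, the chi-square tail bound gives $\|B^\top v\|^2\ge\frac12v^\top Pv$ except with probability $e^{-m/16}$.

Since $m\ge C\log(2K)$, we can fix a matrix $B$ with both properties for all $v=a_g+a_{g'}$. Let the columns of $O$ be an orthonormal basis of its range. Then
$$\|O^\top(a_g+a_{g'})\|\ge\tfrac13\|B^\top(a_g+a_{g'})\|\ge2t/5 .$$

Put $Y=O^\top U$ and $W=(YY^\top)^{-1/2}Y$. We have $\mu_g=Y^\top O^\top a_g/\sqrt d+r'_g$, where $r'_g$ is an isotropic Gaussian of variance at most $R/d$, independent of $Y$. By (G1) and (G3), w.h.p. $\|W\mu_g-O^\top a_g\|\le\eta$ for all $g$.

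Predict the sign attached to the point nearest to $Wx$ among the $\pm O^\top a_{g'}$. On group $g$, each of the $K$ points with the wrong sign is closer than $yO^\top a_g$ with probability at most $Q(t/5-\eta)$. A union bound finishes the proof. ∎
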